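# POLYNOMIAL LOWER BOUNDS FOR NEWTON PATH-FOLLOWING IN AN ELLIPTIC CONTROL PROBLEM WITH BOX AND VOLUME CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We count the Newton steps needed to follow the regularization path of the Poisson tracking problem with constraints $0\le u\le1$ and $\int u=m$, in function space and in dimensions two and three. We consider a class of regularizations which includes the three of Amstutz and Laurain and the control-reduced logarithmic barrier. For a dense set of targets in $L^2$, reaching the parameter $\varepsilon$ takes at least $\varepsilon^{-1/12+o(1)}$ steps, whatever the damping. For one-sided regularizations, such as the one behind the primal-dual active set method, the bound is $\varepsilon^{-1/4+o(1)}$. We assume that the parameters satisfy $\ln\varepsilon_{j+1}/\ln\varepsilon_j\to1$, that the subproblems are solved to a specified accuracy and, for some regularizations, that the dual iterates grow at most polynomially. For a Baire generic target the optimal control is binary and the same bounds hold along a subsequence. For the smooth square root regularization we also prove that $\varepsilon^{-1/2-o(1)}$ steps always suffice.

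*2020 Mathematics Subject Classification.* 49M15, 49M41, 65K10, 90C60.

*Key words and phrases.* optimal control, semismooth Newton method, path-following, volume constraint, complexity lower bound.

## 1. INTRODUCTION

We are concerned with the cost of solving
$$\min_{u\in U_{ad}}\ \frac12\int_D(y-y^\dagger)^2\quad\text{subject to}\quad-\Delta y=u\text{ in }D,\quad y=0\text{ on }\partial D,\tag{1.1}$$
where
$$U_{ad}:=\Big\{u\in L^2(D),\ 0\le u\le1,\ \int_Du=m\Big\},\qquad0<m<|D|.$$
The bounded domain $D\subset\mathbb R^N$, $N\in\{2,3\}$, is convex or of class $C^2$, and $y^\dagger\in L^2(D)$. Extending [2], Amstutz and Laurain [3] solve (1.1) and its semilinear variants by regularizing the optimality system with a parameter $\varepsilon$. They prove local superlinear convergence of the semismooth Newton method for each fixed $\varepsilon$. They then update $\varepsilon$ with the aim of reducing the residual by a constant factor at each stage. If the number of Newton steps per stage stayed bounded, the whole algorithm would converge linearly. We ask whether this can be achieved, possibly with a better regularization or a line search.

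In the presence of a fixed quadratic control cost such results are available. Interior point methods in function space then converge linearly, and superlinearly under further assumptions [11, 14, 16]. The primal-dual active set method is locally superlinear [8], and semismooth Newton methods can be globalized [15]. Path-following for Moreau–Yosida regularizations is developed in [9]. These works do not bound the total number of steps for (1.1), which has no control cost.

Less is known about lower bounds. Those for interior point methods in linear programming [1, 13] use specially designed programs of growing dimension. The closest work we know is that of Papadopoulos and Hintermüller [10]. They show that for discretized obstacle problems the active set method releases the contact set one layer of nodes at a time, so that its iteration count grows under mesh refinement. We borrow the idea of bounding the speed of a front. In our setting there is no mesh, each subproblem is well posed for Newton's method, and each is started from the solution of the previous one. Moreover, a smooth regularization has no active set.

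Our main contribution is a polynomial lower bound for all regularizations satisfying Assumption 3.1. We set $\gamma=1/12$ for *centered* and $\gamma=1/4$ for *one-sided* regularizations. There is a dense set of targets, independent of the regularization, for which every run of the method needs at least $\varepsilon^{-\gamma+o(1)}$ Newton steps to reach $\varepsilon$ (Theorem 5.1). For each regularization, the same holds along a subsequence for a residual set of targets, whose optimal controls take only the values $0$ and $1$ (Theorem 5.3). A *run* (Definition 3.4) may use any step lengths in $[0,1]$ and any adaptive parameters with $\ln\varepsilon_{j+1}/\ln\varepsilon_j\to1$. It must solve each subproblem to a prescribed accuracy. If the Jacobian depends on the control, we also require polynomial growth of the dual iterates. For the regularization used in the computations of [3] we complement this with an upper bound $\varepsilon^{-1/2-o(1)}$ (Theorem 5.4). We do not claim that these exponents are sharp, and the targets we construct are not smooth.

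The construction has a mechanical interpretation. The switching function solves a plate equation. A shell of thickness $\delta$ on which the optimal control is intermediate acts as a hinge for $\varepsilon\gg\delta^3$ and as a clamp for $\varepsilon\ll\delta^3$. The transition lifts the enclosed part of the plate by about $\varepsilon^{2/3}$. We attach this part with many weak pins, which act collectively as a potential, in the spirit of [6]. The pins cannot prevent the lift. However, the Newton linearization treats them as unbreakable springs, so that each step releases only a layer of thickness about $\varepsilon^\gamma$.

Section 2 rewrites the optimality system, and Section 3 defines the algorithms. In Section 4 we construct the targets and bound the speed of the Newton iteration. Section 5 derives the complexity bounds. Two auxiliary results are proved in the appendices.

## 2. PROBLEM STATEMENT AND OPTIMALITY CONDITIONS

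We write $\|\cdot\|$ for the $L^2$ norm, $y(u)$ for the state, and $B_r$ for the ball of radius $r$ about the origin. The symbols $\lesssim$ and $\asymp$ hide constants independent of the small parameters. The adjoint state $p$ and the volume multiplier $\lambda$ are combined into
$$g=\lambda-p\in H:=(H^2\cap H^1_0)(D)+\mathbb R .$$
We call $(u,g)\in L^2(D)\times H$ *compatible* if
$$\int_Du=m\qquad\text{and}\qquad y^\dagger-\Delta g=y(u).$$
These relations express the volume constraint and the state and adjoint equations. Integration by parts shows that two compatible pairs satisfy
$$\int_D\Delta(g-\tilde g)\,\Delta\varphi=\int_D(u-\tilde u)\varphi\qquad\forall\varphi\in H.\tag{2.1}$$
In particular $\Delta^2(g-\tilde g)=u-\tilde u$ and $g-\tilde g\in H^4_{loc}(D)$.

Problem (1.1) is strictly convex. By [3, Theorem 2.3] and convexity, $\bar u$ is its solution if and only if there is $\bar g$ such that $(\bar u,\bar g)$ is compatible and
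$$0\le\bar u\le1,\qquad\bar u=0\text{ on }[\bar g>0],\qquad\bar u=1\text{ on }[\bar g<0].\tag{2.2}$$
We call $(\bar u,\bar g)$ an optimal pair and denote its adjoint state by $p^0$.

Since $N\le3$, we have $\|\varphi-\varphi|_{\partial D}\|_\infty\lesssim\|\Delta\varphi\|$ on $H$. Hence, for any weight $w\ge0$ with $\int_Dw\gtrsim1$,
$$\|\varphi\|_\infty^2\lesssim\|\Delta\varphi\|^2+\int_Dw\varphi^2\qquad\forall\varphi\in H.\tag{2.3}$$

## 3. SOLUTION STRATEGY

### 3.1. Regularization

Condition (2.2) is replaced by $T^\varepsilon(u,g)=0$, where
$$T^\varepsilon(s,t)=\varepsilon\,\mu(t/\varepsilon)\,\big(s-\theta(t/\varepsilon)\big).$$

**Assumption 3.1.**

(a) The function $\theta:\mathbb R\to[0,1]$ is continuous, nonincreasing and piecewise $C^1$, with $\theta(-\infty)=1$, $\theta(+\infty)=0$ and $|\theta'(t)|\lesssim(1+t^2)^{-1}$.

(b) On the interval $[0<\theta<1]$ it is $C^2$ with $\theta'<0$.

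(c) Either $\theta(0)=1/2$ (*centered case*, $\gamma:=1/12$), or $\theta(0)=0$ and $\theta$ is $C^2$ on some interval $[-t_1,0]$ with $\theta'(0^-)<0$ (*one-sided case*, $\gamma:=1/4$).

(d) The function $\mu$ is positive and $C^1$, with $|\mu'(t)|\lesssim\mu(t)/(1+|t|)$.

At a corner, $\theta'$ denotes any value between the one-sided derivatives. From (a) we get
$$\theta(t)+1-\theta(-t)\lesssim(1+t)^{-1},\qquad t\ge0.\tag{3.1}$$
The assumption covers the following examples, where $\Pi$ is the projection onto $[0,1]$.

| Regularization | $\theta(t)$ | $\mu(t)$ | $\gamma$ |
|---|---|---|---|
| $T^\varepsilon_{(1)}$ of [3] | $\Pi(\frac12-t)$ | $1$ | $1/12$ |
| $T^\varepsilon_{(2a)}$ of [2, 3] | $-\min(0,t)/\sqrt{1+t^2}$ | $\sqrt{1+t^2}$ | $1/4$ |
| $T^\varepsilon_{(2b)}$ of [3] | $\frac12-t/(2\sqrt{1+t^2})$ | $\sqrt{1+t^2}$ | $1/12$ |
| cost $\frac\varepsilon2\int u^2$ (active set method) | $\Pi(-t)$ | $1$ | $1/4$ |
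| control-reduced logarithmic barrier | $\frac1\theta-\frac1{1-\theta}=t$ | $1$ | $1/12$ |
| entropy | $1/(1+e^t)$ | $1$ | $1/12$ |

The next lemma is a variant of [3, Theorem 4.7].

**Lemma 3.2.** *For each $\varepsilon>0$ there is a unique compatible pair $(u^\varepsilon,g^\varepsilon)$ with $u^\varepsilon=\theta(g^\varepsilon/\varepsilon)$. The map $(\varepsilon,y^\dagger)\mapsto g^\varepsilon$ is continuous from $(0,\infty)\times L^2$ into $L^\infty$.*

*Proof.* The solutions are the critical points on $H$ of the convex functional
$$\frac12\|\Delta g-y^\dagger\|^2+m\,g|_{\partial D}-\varepsilon\int_D\int_0^{g/\varepsilon}\theta .$$
Since $0<m<|D|$, it is coercive, locally uniformly in $(\varepsilon,y^\dagger)$. By (2.1) and monotonicity, two solutions $g$ differ by a constant. The continuous function $u^\varepsilon$ takes a value in $(0,1)$, so Assumption 3.1(b) and the volume constraint force this constant to vanish. Continuity follows from uniqueness and the compactness of $H\subset L^\infty$. □

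We write $g^\varepsilon=\lambda^\varepsilon-p^\varepsilon$.

**Lemma 3.3.** *Suppose that an optimal pair satisfies $\bar g=0$ and $\bar u\equiv u_\Omega\in(0,1)$ on a nonempty open set $\Omega$. Then, for small $\varepsilon$,*
$$|g^\varepsilon(x)-\varepsilon\theta^{-1}(u_\Omega)|\le\varepsilon^{10}\quad\text{if }x\in\Omega,\ \operatorname{dist}(x,\partial\Omega)\ge\varepsilon^{1/9}.$$

*Proof.* By (2.2) and (3.1),
$$(u^\varepsilon-\bar u)(g^\varepsilon-\bar g)\le C\varepsilon-c\mathbf 1_\Omega|g^\varepsilon|.$$
Then (2.1) gives $\|\Delta(g^\varepsilon-\bar g)\|^2+\int_\Omega|g^\varepsilon|\lesssim\varepsilon$, whence $\|g^\varepsilon-\bar g\|_\infty\lesssim\sqrt\varepsilon$. In $\Omega$ the function $v=g^\varepsilon-\varepsilon\theta^{-1}(u_\Omega)$ therefore satisfies
$$v\Delta^2v=v(u^\varepsilon-u_\Omega)\le-\frac{cv^2}{|v|+\varepsilon}\le-c'\varepsilon^{-1/2}v^2 .$$
We apply Lemma A.1 with $q=1$, $f=0$ and $L\asymp\varepsilon^{1/8}$. Each application divides the bound on $|v|$ by four at the cost of a distance $KL$, and $O(|\ln\varepsilon|)$ applications suffice. □

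### 3.2. Newton steps and path-following

Compatibility is an affine condition. Thus a full Newton step from $(u,g)$, as in [3, (4.21)], produces a compatible pair $(u^+,g^+)$ with
$$u^+=\theta(g/\varepsilon)-w\,(g^+-g),\tag{3.2}$$
where, with $t=g/\varepsilon$,
$$w=w_\varepsilon(u,g):=\frac1\varepsilon\Big(-\theta'(t)+\frac{\mu'(t)}{\mu(t)}\big(u-\theta(t)\big)\Big).$$
A damped step leads to $(1-\alpha)(u,g)+\alpha(u^+,g^+)$ with $\alpha\in[0,1]$. We set
$$|(u,g)|_\varepsilon:=\|u\|_\infty+\varepsilon^{-1}\|g\|_\infty,$$
and call $(u,g)$ *$\varepsilon$-accurate* if $|(u,g)-(u^\varepsilon,g^\varepsilon)|_\varepsilon\le\varepsilon$.

**Definition 3.4.** A *run* consists of parameters $\varepsilon_j\downarrow0$ and of stages $j=1,2,\dots$ Stage $j$ starts from any $\varepsilon_{j-1}$-accurate point, performs one or more damped Newton steps with parameter $\varepsilon_j$, and ends at an $\varepsilon_j$-accurate point. We require:

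(R1) $\ln\varepsilon_{j+1}/\ln\varepsilon_j\to1$;

(R2) if $\mu$ is not constant, there is $M$ such that $\|g\|_\infty\le\varepsilon_j^{-M}$ throughout stage $j$, for all large $j$.

We denote by $n_j$ the total number of steps in the first $j$ stages.

A stage may thus start from the last iterate or, free of charge, from the exact previous solution. Condition (R1) holds whenever $\varepsilon_{j+1}/\varepsilon_j$ is bounded away from zero. Our main estimate concerns more general sequences, in which the steps are inexact and the parameter may change at every step.

**Definition 3.5.** An *$(a,\eta,M)$-chain* of length $n$ is a sequence $(u_i,g_i)_{0\le i\le n}$ in $L^\infty\times H$ with the following properties.

(a) $|(u_0,g_0)-(u^a,g^a)|_a\le3a$.

(b) For each $i<n$ there are $\varepsilon\in[a^{1+2\eta},a]$, $\alpha\in[0,1]$ and a compatible pair $(u^+,g^+)$ such that
$$\|u^+-\theta(g_i/\varepsilon)+w_\varepsilon(u_i,g_i)(g^+-g_i)\|_\infty\le a,$$
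$$|(u_{i+1},g_{i+1})-(1-\alpha)(u_i,g_i)-\alpha(u^+,g^+)|_a\le3a .$$

(c) If $\mu$ is not constant, then $\|g_i\|_\infty\le a^{-M}$ for all $i$.

We write $g_i=\lambda_i-p_i$.

## 4. STUDY OF A FAMILY OF SLOW TARGETS

### 4.1. The building block

For small $\delta>0$ set
$$\Lambda=\ln(1/\delta),\qquad S=\delta^2/\Lambda,\qquad F=\delta^2/\Lambda^2,\qquad\beta=\delta^{1/10}.$$
We use two kinds of blocks.

- In a *centered block*, $h=\delta^{1/4}$, $\rho=hF^{1/N}$, and $P$ is the union of the closed balls of radius $\rho$ about the points of $h\mathbb Z^N\cap\overline B_1$. We set $u_P=1/2$ and $\kappa=1$.
- In a *one-sided block*, $h=0$, $P=\overline B_1$ and $u_P=\kappa=F$.

In both cases $P\subset B_{9/8}$ and $u_P|P|\lesssim F$. In $B_{7/8}$ the function $q:=\kappa F^{-1}\mathbf 1_P$ coincides with one of the weights of Lemma A.1. Define
$$A=\{x:\operatorname{dist}(|x|,\{2,3\})\le\delta\},\quad Z=P\cup A\cup\{|x|\ge3\},\quad d=\operatorname{dist}(\cdot,Z).$$
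By [12, Chapter VI, Theorem 2] there is $\tilde d\asymp d$, smooth outside $Z$, with $|D^k\tilde d|\lesssim d^{1-k}$ and constants independent of $Z$. Thus $G:=\tilde d^{\,2}$ is $C^{1,1}$, with $G\asymp d^2$ and $|D^2G|\lesssim1$.

**Lemma 4.1.** *There is $\Psi\in H^4(\mathbb R^N)$, supported in $\overline B_{3+\delta}$, such that:*

*(a) $\Delta^2\Psi=-u_P\mathbf 1_P$ outside $A$, and $|\Delta^2\Psi|\lesssim S/\delta^2$ in $A$;*

*(b) $|\Psi|\lesssim S(\delta+d)$ for $|x|\ge5/4$;*

*(c) $\Psi\ge S$ in $B_{3/2}$, $\|\Psi\|_{C^2(B_{3/2})}\lesssim1$, and $\|\Delta\Psi+2NS\|_{L^2(B_{3/2})}\lesssim F$.*

*Proof.* Let $V\in C^{1,1}(\mathbb R^N)$ be the radial function which equals $4-|x|^2$ in $B_2$, is biharmonic in $B_3\setminus\overline B_2$, and vanishes outside $B_3$. Let $\psi\in H_0^2(B_2)$ solve $\Delta^2\psi=u_P\mathbf 1_P$, and extend it by zero. Since $H^2\subset L^\infty$, we have $\|\psi\|_{H^2}+\|\psi\|_\infty\lesssim F$. The standard interior and boundary estimates for the clamped plate [7, Chapter 2] bound the $C^2$ norm of $\psi$ by $C$ on $B_2$ and by $CF$ on $B_2\setminus B_{5/4}$.

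Hence $\Psi_0=SV-\psi$ satisfies (c). For $|x|\ge5/4$ it has $C^{1,1}$ norm $O(S)$, vanishes on the spheres of radii $2$ and $3$, and is biharmonic off these spheres.

Take a radial $J\in C_c^\infty(B_1)$ with $\int J=1$ and $\int|x|^2J=0$, and let $J_\delta=\delta^{-N}J(\cdot/\delta)$. The spherical means of a biharmonic function are affine in the squared radius, so convolution with $J_\delta$ reproduces such functions. We may therefore set $\Psi=\Psi_0$ in $B_{7/4}$ and $\Psi=J_\delta*\Psi_0$ outside $B_{3/2}$. Then $\Psi=\Psi_0$ outside $A$, and (a) and (b) follow from the $C^{1,1}$ bound. □

Fix $\chi\in C_c^\infty(B_{3/2})$ with $0\le\chi\le1$ and $\chi=1$ on $B_{5/4}$. We define two pairs by
$$\hat u=u_P\mathbf 1_P+\tfrac12\mathbf 1_{Z\setminus P},\qquad\hat g=G-(1-\chi)\Psi,$$
$$\bar u=\hat u+\Delta^2\Psi,\qquad\bar g=\hat g+\Psi=G+\chi\Psi.\tag{4.1}$$
They describe the attached and the lifted plate, respectively. We have $\bar g\ge0$ everywhere and $\bar u=0$ outside $Z\setminus P$. On $Z\setminus P$ we have $\bar g=0$ and $\bar u=\frac12+O(1/\Lambda)$. Thus $(\bar u,\bar g)$ satisfies (2.2). Moreover $|D^2\bar g|\lesssim1$, and $(\bar u,\bar g)=(\frac12,0)$ for $|x|>3+\delta$.

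The influence of the points near $Z$ is measured by
$$\omega_\varepsilon:=\frac{\varepsilon}{\varepsilon+d^2}\,\mathbf 1_{\mathbb R^N\setminus Z}.$$

**Lemma 4.2.** *In a centered block, if $\varepsilon\le\delta^{2.98}$ and $B$ is a ball of radius at least $h$, then*
$$\int_{B\cap B_{5/4}}\omega_\varepsilon\lesssim\beta^2F|B|.$$

*Proof.* By monotonicity we may take $\varepsilon=\delta^{2.98}$. A point of $B_{5/4}\setminus P$ either has $d\ge h$, or has $d=|x-z|-\rho<h$ for a center $z$. Only $O(|B|h^{-N})$ centers are involved. Up to a constant, the integral is thus at most
$$|B|\Big(\frac\varepsilon{h^2}+h^{-N}\int_0^h\frac{\varepsilon(\rho+s)^{N-1}}{\varepsilon+s^2}\,ds\Big)\lesssim F|B|\Big(\frac{\sqrt\varepsilon}\rho+\frac{\varepsilon\Lambda}{Fh^2}\Big).$$
Since $\rho\ge\delta^{5/4}/\Lambda$, the last bracket is $O(\delta^{1/5})$. □

### 4.2. Construction of the targets

Let $y^\dagger_*\in L^2(D)$ be arbitrary, with optimal pair $(u_*,g_*)$. Consider the set of points near which $u_*=0$ a.e., and the set of points near which $u_*=1$ a.e. They are open, disjoint and different from $D$. As $D$ is connected, some $x_*\in D$ belongs to neither. Then $g_*(x_*)=0$, and the mean of $u_*$ over every small ball about $x_*$ lies in $(0,1)$.

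By Lemma B.1, choose a cutoff $\xi\ge0$ such that $\xi g_*$ is close to $g_*$ in $H$ and vanishes on a small ball $B$ about $x_*$. Take two much smaller disjoint balls $B',B''\subset B$. Inside $B'$ place disjoint balls $B_{4R_k}(x_k)$, $k\ge k_0$, with $R_k=R_0k^{-2}\le1$ and $k_0$ large. Let $(\bar u_k,\bar g_k)$ be the pair (4.1) for $\delta_k=2^{-k}$, with a centered block for even $k$ and a one-sided block for odd $k$. Set
$$\bar g=\xi g_*+\sum_kR_k^4\,\bar g_k\Big(\frac{\cdot-x_k}{R_k}\Big).$$
Let $\bar u$ equal $\bar u_k((\cdot-x_k)/R_k)$ on the $k$-th ball, $1/2$ on the rest of $B'$, $1/4$ on $B''$, and $u_*$ outside $B$. On the rest of $B$, let $\bar u$ be the constant for which $\int\bar u=m$. This constant lies in $(0,1)$ if $B'$ and $B''$ are small enough. Then $(\bar u,\bar g)$ is an optimal pair for
$$y^\dagger:=y(\bar u)+\Delta\bar g .$$
We denote by $\mathcal D$ the set of all targets obtained in this way.

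**Proposition 4.3.** *The set $\mathcal D$ is dense in $L^2(D)$ and contains bounded functions.*

*Proof.* We have
$$\|y^\dagger-y_*^\dagger\|\lesssim|B|^{1/2}+\|\Delta(\xi g_*-g_*)\|+R_0^2,$$
which can be made arbitrarily small. The choice $u_*\equiv m/|D|$, $g_*=0$, $y_*^\dagger=y(u_*)$ gives a bounded target. □

### 4.3. Behavior of the regularized solutions

For the rest of Section 4 we fix $y^\dagger\in\mathcal D$, a regularization, $\eta\in(0,1/100]$ and $M>0$, and we let $a\to0$. Choose a block of the same kind as the regularization, with $\delta=\delta_k$ and $R=R_k$ such that
$$\delta^{3-\eta}\le\varepsilon_+:=a/R^4\lesssim\delta^{3-\eta}.$$
This is possible because consecutive terms of the sequence $R_k^4\delta_k^{3-\eta}$ have bounded ratios. Note that $R=\delta^{o(1)}$ and $a=\delta^{3-\eta+o(1)}$.

We now rescale the block to $B_4$, dividing lengths by $R$ and dividing both $g$ and $\varepsilon$ by $R^4$. The symbol $a$ keeps its original value. The rescaling preserves (3.2), and by (2.1) and (4.1) every compatible pair satisfies
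$$\Delta^2(g-\bar g)=u-\bar u,\qquad\Delta^2(g-\hat g)=u-\hat u\qquad\text{in }B_4.\tag{4.2}$$
Parameters below $a^{1+\eta}$ become smaller than $\delta^{3+\eta}$. Parameters in $[a^{1+2\eta},a]$ are mapped into $[\varepsilon_-,\varepsilon_+]$, where $\varepsilon_-:=\delta^{3+5\eta}$. With $Q:=\varepsilon_+/\varepsilon_-\lesssim\delta^{-6\eta}$ we have
$$Q\beta\to0,\qquad Q^2F\le\beta^2,\qquad a\le\beta^2F,\qquad\varepsilon_+\le\delta^{2.98}.\tag{4.3}$$
Let $t_P=\theta^{-1}(u_P)$. Then $t_P=0$ in the centered case, and $-t_P\asymp F$ in the one-sided case.

**Lemma 4.4.** *We have*

*(i) $\|g^\varepsilon-\bar g\|_{H^2(B_3)}=o(S)$, uniformly for $0<\varepsilon\le\delta^{3+\eta}$;*

*(ii) $\|g^\varepsilon-\hat g\|_{H^2(B_3)}\lesssim\delta^{\eta/2}S$ for $\varepsilon=\varepsilon_+$.*

*Proof.* Let $(u^*,g^*)$ be $(\bar u,\bar g)$ in case (i) and $(\hat u,\hat g)$ in case (ii). Put
$$\tilde t=(1-\chi)\theta^{-1}(1/2)+\chi t_P,\qquad v=g^\varepsilon-g^*-\varepsilon\tilde t .$$
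By (4.2),
$$\Delta^2v=-\mathcal N+e-\varepsilon\Delta^2\tilde t,\tag{4.4}$$
where
$$\mathcal N=\theta\Big(\tilde t+\frac{g^*}\varepsilon\Big)-\theta\Big(\tilde t+\frac{g^*+v}\varepsilon\Big),\qquad e=\theta\Big(\tilde t+\frac{g^*}\varepsilon\Big)-u^*.$$
Note that $\mathcal Nv\ge0$.

*Step 1 (the defect).* For $|x|>3+\delta$ we have $e=0$.

On $A$, Lemma 4.1 gives $|e|\lesssim\sigma$, with $\sigma=S/\delta^2$ in case (i) and $\sigma=S\delta/\varepsilon$ in case (ii). In both cases
$$\sigma\to0,\qquad\sigma\sqrt{\varepsilon\delta}\le\delta^{\eta/2}S.\tag{4.5}$$
Also $g^*/\varepsilon\to0$ on $A$, so that $\mathcal Nv\ge c\min(|v|,v^2/\varepsilon)$ there.

On $Y:=B_3\setminus(B_{5/4}\cup A)$ we have $u^*=0$ and $g^*\ge cd^2-C\varepsilon$. In case (ii) this uses Lemma 4.1(b) and $S\delta+S^2\le\varepsilon$. By (3.1), $|e|\lesssim\omega_\varepsilon$ on $Y$.

Finally,
$$\|e\|_{L^1(B_{5/4})}\lesssim F\ \text{ in case (i)},\qquad\|e\|_{L^1(B_{5/4})}\lesssim\beta^2F\ \text{ in case (ii)}.\tag{4.6}$$
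Indeed, in a centered block $|e|\lesssim\omega_\varepsilon$ outside $P$, and Lemma 4.2 applies. On $P$, which has measure $O(F)$, we have $|e|\le1$ in case (i) and $e=0$ in case (ii). In a one-sided block, $e=0$ on $B_{5/4}$ in case (i), because $\bar g\ge S$. In case (ii), $0\le e\le F$, and $e$ vanishes unless $0<d\lesssim\sqrt\varepsilon$.

*Step 2 (localization).* We apply Lemma 3.3 to the union of the outer annuli of all blocks. It gives $|v|\le\varepsilon^{10}$, and hence $|\Delta^2v|\lesssim\varepsilon^9$, for $3.2\le|x|\le3.8$. By interior regularity, the $H^4$ norm of $v$ on $B_{3.6}\setminus B_{3.4}$ is $O(\varepsilon^9)$.

Take $\zeta\in C_c^\infty(B_{3.6})$ equal to $1$ on $B_{3.4}$, and set $E=\|\Delta(\zeta v)\|$. This quantity controls the $H^2$ and $C^{0,1/2}$ norms of $v$ on $B_{3.4}$. Testing the equation for $\zeta v$ with $\zeta v$ yields
$$E^2+\int_A\mathcal Nv\le\int|e||v|+C\varepsilon E.\tag{4.7}$$

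*Step 3 (absorption).* Let $l=\varepsilon^{2/5}\le\delta$. For $x\in Y$, let $\Sigma_x\subset A$ be the radial segment of length $l$ starting at a point of $A$ nearest to $x$. Since $\operatorname{dist}(x,A)\asymp d$ on $Y$,
$$|v(x)|\le\frac1l\int_{\Sigma_x}|v|+C(d+l)^{1/2}E .$$
We multiply by $\omega_\varepsilon$ and integrate in polar coordinates, using
$$\int_0^\infty\frac{\varepsilon\,ds}{\varepsilon+s^2}\asymp\varepsilon^{1/2},\qquad\int_0^\infty\frac{\varepsilon\sqrt s\,ds}{\varepsilon+s^2}\asymp\varepsilon^{3/4}.$$
This gives
$$\int_Y|e||v|\lesssim\varepsilon^{1/10}\int_{A'}|v|+\varepsilon^{7/10}E,$$
where $A'=\bigcup_x\Sigma_x$ has measure $O(l)$. On $A$ we have $\tau|v|\le\mathcal Nv+C\tau^2\varepsilon$ for all small $\tau\ge0$. Taking $\tau=C\sigma+C\varepsilon^{1/10}\mathbf 1_{A'}$ in (4.7), we obtain
$$E^2\lesssim\sigma^2\varepsilon\delta+\varepsilon^{8/5}+\big(\varepsilon^{7/10}+\|e\|_{L^1(B_{5/4})}\big)E .$$
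Since $\varepsilon^{7/10}\le\delta^{2.08}$ and $F=o(S)$, both assertions follow from (4.5) and (4.6). □

**Lemma 4.5.** *We have $|g^{\varepsilon_+}-\hat g-\varepsilon_+t_P|\lesssim\beta^2\kappa\varepsilon_+$ in $B_{3/4}$.*

*Proof.* We keep the notation of case (ii) above. On $P$,
$$|\mathcal N|=|\theta(t_P)-\theta(t_P+v/\varepsilon)|\gtrsim\min(\kappa,|v|/\varepsilon).$$
Suppose that $|v|\le\Gamma$ on $B_r$, with $r\le7/8$. Then (4.4) gives
$$v\Delta^2v\le-\frac{cF}{\Gamma+\kappa\varepsilon}\,qv^2+|e||v|\quad\text{in }B_r.$$
We apply Lemma A.1 with $L^4=C(\Gamma+\kappa\varepsilon)/F\ge h^4$. In a one-sided block $e=0$ on $B_r$, and in a centered block we use Lemma 4.2. Thus
$$|v|\le\Gamma/4+C\beta^2FL^4\le\Gamma/2+C\beta^2\kappa\varepsilon\quad\text{in }B_{r-KL}.$$
By Lemma 4.4 we can start from $r=7/8$ and $\Gamma=C\delta^{\eta/2}S$. After $O(\Lambda)$ repetitions the stated bound is reached. Throughout, $L^4\lesssim\delta^{\eta/2}\Lambda$, so the total loss of radius tends to zero. □

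### 4.4. Slow propagation of the Newton iterates

Let $I=\{\varepsilon t_P:\varepsilon_-\le\varepsilon\le\varepsilon_+\}$. We measure the distance to the attached state on $B_r$ by the convex functional
$$X_r(u,g)=\max\Big\{\sup_{B_r}\frac{\operatorname{dist}(g-\hat g,I)}{\beta\kappa\varepsilon_-},\ \sup_{B_r\cap P}\frac{|u-u_P|}{\beta\kappa},\ \sup_{B_r}\frac{|u|}2\Big\}.$$
An error of size $3a$ in the original norm $|\cdot|_a$ changes $X_r$ by at most
$$\frac{3a^2}{R^4\beta\kappa\varepsilon_-}+\frac{3a}{\beta\kappa}\le\delta^{0.9-7\eta+o(1)}\le\tfrac12\delta^{4/5}.\tag{4.8}$$

**Lemma 4.6.** *There is $\ell\asymp\Lambda(\kappa\varepsilon_+/F)^{1/4}$ with the following property. If $1/2\le r\le3/4$ and a member of an $(a,\eta,M)$-chain satisfies $X_r(u_i,g_i)\le2$, then its successor satisfies*
$$X_{r-\ell}(u_{i+1},g_{i+1})\le\max\{1,X_r(u_i,g_i)\}+\delta^{4/5}.$$

*Proof.* Write $(u,g)=(u_i,g_i)$, and take $\varepsilon,\alpha,u^+,g^+$ from Definition 3.5. Set $t=g/\varepsilon$, $w=w_\varepsilon(u,g)$ and
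$$z=\alpha(g^+-\hat g-\varepsilon t_P).$$
By (4.2),
$$\Delta^2z=\alpha(u^+-\hat u)=\alpha f-wz,\tag{4.9}$$
where $f=\theta(t)-\hat u+w(g-\hat g-\varepsilon t_P)+O(a)$.

*Step 1 (coefficients).* Put $\beta_1=\beta$ in the centered case and $\beta_1=QF$ in the one-sided case. By (4.3), $\beta_1^2\le\beta^2\kappa$. On $B_r\cap P$ we have $\hat g=0$ and
$$|t|+|t_P|+|u-\theta(t)|\lesssim\beta_1.$$
In the one-sided case we also have $t<0$, because $I\subset(-\infty,-cF\varepsilon_-]$ and $\operatorname{dist}(g,I)\le2\beta F\varepsilon_-$. Taylor's formula therefore gives
$$\varepsilon w=|\theta'(0^-)|+O(\beta_1),\qquad|f|\lesssim\beta^2\kappa\qquad\text{on }B_r\cap P.\tag{4.10}$$

The set $B_r\setminus P$ is nonempty only in the centered case. There $|g-G|\le\varepsilon$ and $|u|\le4$. Hence $\theta(t)+\varepsilon|w|\lesssim\omega_\varepsilon$ and $|f|\lesssim\omega_\varepsilon+a$. By Lemma 4.2 and (4.3), every ball $B\subset B_r$ of radius at least $h$ satisfies, in both cases,
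$$\int_B|f|+\varepsilon_-\int_{B\setminus P}|w|\lesssim\beta^2F|B|.\tag{4.11}$$

*Step 2 (a rough bound).* We claim that $|z|\le\delta^{-C}$ in $B_r$. If $\mu$ is not constant, this follows from Definition 3.5(b) and (c).

If $\mu$ is constant, we return for a moment to the original variables. Then $0\le w\lesssim1/\varepsilon$ and $|wg|\lesssim1$ in $D$. By (4.10), $\int_Dw\gtrsim R^NF/a\ge1$. For $v=g^+-\bar g$, relations (2.1) and (2.3) give
$$\|v\|_\infty^2\lesssim\|\Delta v\|^2+\int_Dwv^2=\int_D(u^+-\bar u+wv)v\lesssim\varepsilon^{-1}\|v\|_\infty ,$$
which proves the claim.

*Step 3 (decay).* Choose $L^4=C\kappa\varepsilon_+/F\ge h^4$, so that $w\ge L^{-4}q$ on $B_r\cap P$. Then
$$z\Delta^2z\le-L^{-4}qz^2+\big(\alpha|f|+\mathbf 1_{B_r\setminus P}|w||z|\big)|z|\quad\text{in }B_r.$$
Suppose that $|z|\le\Gamma$ on $B_{r'}$, with $r'\le r$. Lemma A.1 and (4.11) yield
$$|z|\le\Gamma/4+C\beta^2\kappa\varepsilon_+(\alpha+\Gamma/\varepsilon_-)\le\Gamma/2+C\alpha\beta^2\kappa\varepsilon_+\quad\text{on }B_{r'-KL}.$$
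We start from Step 2 and repeat this $O(\Lambda)$ times. With $\ell=C\Lambda L$ we arrive at
$$|z|\le C\alpha\beta^2\kappa\varepsilon_++\delta^{10}\quad\text{on }B_{r-\ell}.\tag{4.12}$$

*Step 4 (the new iterate).* The damped point $(\tilde u,\tilde g)=(1-\alpha)(u,g)+\alpha(u^+,g^+)$ satisfies
$$\tilde g-\hat g=(1-\alpha)(g-\hat g)+\alpha\varepsilon t_P+z,$$
$$\tilde u-\hat u=(1-\alpha)(u-\hat u)+\alpha f-wz .$$
We have $|w|\lesssim1/\varepsilon_-$ on $B_r$. By (4.10) and (4.12), the first two terms of $X_{r-\ell}(\tilde u,\tilde g)$ are therefore at most
$$(1-\alpha)X_r(u,g)+C\alpha Q\beta+\delta.$$
For the third term, $\hat u+f=\theta(t)+o(1)$ on $B_r$, so (4.9) and (4.12) give $|\alpha u^+|\le2\alpha+\delta$ on $B_{r-\ell}$. Since $Q\beta\to0$, it follows that
$$X_{r-\ell}(\tilde u,\tilde g)\le(1-\alpha)X_r(u,g)+\alpha+\delta.$$
Together with (4.8), this proves the lemma. □

We can now prove the main estimate. It is stated in the original variables.

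**Theorem 4.7.** *Let $y^\dagger\in\mathcal D$, let Assumption 3.1 hold, and fix $\eta\in(0,1/100]$ and $M>0$. For all sufficiently small $a$, every $(a,\eta,M)$-chain of length $n\le a^{-\gamma+\eta}$ satisfies*
$$\|p_n-p^b\|_{L^2(D)}\ge a^{2/3+\eta}\qquad\forall b\in[0,a^{1+\eta}].$$

*Proof.* We work in the rescaled block. Lemma 4.5 and (4.8) give $X_{3/4}(u_0,g_0)\le1$.

In the one-sided case $\ell=a^{1/4+o(1)}$. In the centered case
$$\ell=\delta^{(1-\eta)/4+o(1)}\le a^{(1-\eta)/12+o(1)}.$$
Thus $n\ell\to0$ in both cases. Also $n\delta^{4/5}\to0$, since $n\le\delta^{-3/4}$. Induction with Lemma 4.6 gives $X_{1/2}(u_n,g_n)\le2$, and so
$$|g_n-\hat g|\lesssim\varepsilon_+=o(S)\quad\text{in }B_{1/2}.$$

Fix $\varphi\in C_c^\infty(B_{1/2})$ with $\int\varphi=1$. Let $g^b$ denote the rescaled solution for the parameter $b$, with $g^0=\bar g$. Lemmas 4.4(i) and 4.1(c) yield
$$\int(g^b-g_n)\Delta\varphi=\int(g^b-\bar g)\Delta\varphi+\int\varphi\Delta\Psi+\int(\hat g-g_n)\Delta\varphi=-2NS+o(S).$$
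Constants do not contribute to the left-hand side. Undoing the scaling, we get
$$\|p_n-p^b\|_{L^2(D)}\gtrsim R^{4+N/2}S=a^{2/(3-\eta)+o(1)}.$$
It remains to note that $2/(3-\eta)<2/3+\eta$. □

Only the first point of a chain has to be close to the path, and the final error is much larger than $a$. The obstruction is therefore not caused by solving the intermediate problems too accurately.

## 5. ALGORITHMIC CONSEQUENCES

### 5.1. Number of Newton steps

**Theorem 5.1.** *Let $y^\dagger\in\mathcal D$ and let Assumption 3.1 hold. Then every run satisfies*
$$\liminf_{j\to\infty}\frac{\ln n_j}{\ln(1/\varepsilon_j)}\ge\gamma .$$
*Moreover, the adjoint state $p$ at the end of stage $j$ satisfies $\|p-p^0\|\ge n_j^{-2/(3\gamma)-o(1)}$.*

*Proof.* Fix $\eta$. By (R1), for each large $j$ there is $i<j$ such that $a=\varepsilon_i$ and $b=\varepsilon_j$ satisfy
$$a^{1+2\eta}\le b\le a^{1+\eta}.\tag{5.1}$$
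List the iterates of stages $i+1,\dots,j$, replacing the end of each intermediate stage by the start of the next. Each replacement has size at most $2a$ in $|\cdot|_a$. We thus obtain an $(a,\eta,2M)$-chain of length $n_j-n_i$, where $M$ comes from (R2) and is arbitrary if $\mu$ is constant.

The last point of this chain satisfies $\|p-p^b\|\lesssim b^2$. By Theorem 4.7,
$$n_j>a^{-\gamma+\eta}\ge\varepsilon_j^{-(\gamma-\eta)/(1+2\eta)}.$$
Letting $\eta\to0$ proves the first assertion. Theorem 4.7 for chains of length zero gives $\|p-p^0\|\ge\varepsilon_j^{2/3+o(1)}$, which implies the second. □

### 5.2. Update of $\varepsilon$

The merit function of [3, Section 5.4], for the complementarity function used there, is
$$\mathcal R(\varepsilon)=\tfrac12\|u^\varepsilon\max(0,g^\varepsilon)+(1-u^\varepsilon)\min(0,g^\varepsilon)\|^2.$$
Any update which achieves a constant rate of decrease of $\mathcal R$ falls under Theorem 5.1.

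**Corollary 5.2.** *Under the assumptions of Theorem 5.1, condition (R1) follows from $\mathcal R(\varepsilon_{j+1})\ge\tau\mathcal R(\varepsilon_j)$ with a fixed $\tau>0$. Every run satisfies $\mathcal R(\varepsilon_j)\ge n_j^{-2/\gamma-o(1)}$.*

*Proof.* By (3.1), $\mathcal R(\varepsilon)\lesssim\varepsilon^2$. Lemma 3.3 on $B''$ gives the reverse inequality for small $\varepsilon$, because $\theta^{-1}(1/4)\ne0$. Both statements follow. □

In particular, if the residual decreases geometrically with the stage number $j$, then $n_j$ grows at least exponentially in $j$.

### 5.3. Generic targets

**Theorem 5.3.** *Fix a regularization satisfying Assumption 3.1. There is a dense $G_\delta$ subset of $L^2(D)$ such that, for each target in it, the optimal control is a characteristic function and every run satisfies*
$$\limsup_{j\to\infty}\frac{\ln n_j}{\ln(1/\varepsilon_j)}\ge\gamma .$$

*Proof. Step 1 (stability).* Fix integers $\nu\ge100$ and $k\ge1$, set $\eta=1/\nu$, and take $y_0^\dagger\in\mathcal D$. Choose a small $a_*\le1/k$ such that Theorem 4.7 holds for $y_0^\dagger$, $M=\nu$ and all $a\le a_*$. We claim that all targets $y^\dagger$ in an open neighborhood of $y_0^\dagger$ have the following property.

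(∗) Suppose that part of a run leads from $a\in[a_*^2,a_*]$ to a parameter $b$ satisfying (5.1), with $\|g\|_\infty\le a^{-\nu}$ if $\mu$ is not constant. Then it has more than $a^{-\gamma+\eta}$ steps.

Consider such a part with at most $a^{-\gamma+\eta}$ steps. Its weights $w$ are bounded by a constant depending only on $a_*$, $\nu$ and the regularization. This is clear if $\mu$ is constant. Otherwise, (3.2) and the bound on $g$ show that each step multiplies $1+\|u\|_\infty$ by at most such a constant.

Let $g'\in H^2\cap H_0^1$ solve $\Delta g'=y^\dagger-y_0^\dagger$. If $(u^+,g^+)$ is compatible for $y^\dagger$, then $(u^+,g^+-g')$ is compatible for $y_0^\dagger$. For $y^\dagger$ close enough to $y_0^\dagger$ we have $\|wg'\|_\infty\le a$ and $\|g'\|_\infty\le a^2$. By Lemma 3.2, we may also assume that the regularized solutions for the two targets differ by at most $a$ in $|\cdot|_a$, for all parameters in $[a_*^3,a_*]$.

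Hence the iterates form an $(a,\eta,\nu)$-chain for $y_0^\dagger$ whose last adjoint state lies within $O(a^2)$ of $p^b$. This contradicts Theorem 4.7 and proves (∗).

*Step 2 (category).* Let $\mathcal U_{\nu,k}$ be the union of these neighborhoods over $y_0^\dagger\in\mathcal D$. It is open and dense. Consider a run for a target in $\bigcap_{\nu,k}\mathcal U_{\nu,k}$, and fix $\nu\ge\max(100,2M)$. For each large $k$, (R1) provides $a=\varepsilon_i\in[a_*^2,a_*]$ and $b=\varepsilon_j$ satisfying (5.1). By (∗), $n_j\ge\varepsilon_j^{-(\gamma-\eta)/(1+2\eta)}$ for infinitely many $j$. We then let $\nu\to\infty$.

*Step 3 (binary controls).* The map $y^\dagger\mapsto\bar u$ is continuous into $L^2$ with its weak topology, and $\int u(1-u)$ is weakly upper semicontinuous. Hence the sets $\{y^\dagger:\int\bar u(1-\bar u)<1/k\}$ are open.

They are also dense. Indeed, $\bar u$ is a weak limit of characteristic functions $u_i\in U_{ad}$ which agree with it on $[\bar g\ne0]$. By (2.2), $u_i$ is optimal for the target $y(u_i)+\Delta\bar g$, and these targets tend to $y^\dagger$. Baire's theorem completes the proof. □

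### 5.4. An upper bound

The following short-step argument relies on the relative stability of the Hessian, as in [4].

**Theorem 5.4.** *For the regularization $T^\varepsilon_{(2b)}$ and any $y^\dagger\in L^2(D)$, there is a run with full Newton steps such that $n_j\le\varepsilon_j^{-1/2-o(1)}$.*

*Proof.* For $\varepsilon\le1$ put $t^\varepsilon=g^\varepsilon/\varepsilon$, $W=|\theta'(t^\varepsilon)|/\varepsilon$ and $\|\varphi\|_\varepsilon^2=\|\Delta\varphi\|^2+\int W\varphi^2$. Define
$$\mathcal E_\varepsilon(u,g)=\frac{\|g-g^\varepsilon\|_\varepsilon}\varepsilon+\Big\|\frac{u-u^\varepsilon}{(1+|t^\varepsilon|)\theta'(t^\varepsilon)}\Big\|_\infty .$$
We shall use the bound $|\theta''(t)|\lesssim|\theta'(t)|/(1+|t|)$.

*Step 1 (uniform embedding).* Fix $t_-<t_+$ with $\theta(t_+)<m/|D|<\theta(t_-)$, and let $\Omega=[t_-<t^\varepsilon<t_+]$. If $|\Omega|$ is below a fixed constant, the volume constraint forces both $[t^\varepsilon\le t_-]$ and $[t^\varepsilon\ge t_+]$ to have measure bounded below. Let $f$ be the truncation of $g^\varepsilon$ to $[\varepsilon t_-,\varepsilon t_+]$. The Poincaré inequality then gives
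$$\varepsilon\lesssim\|\nabla f\|_{L^1}\le|\Omega|^{1/2}\|\nabla f\|,\qquad\text{while}\quad\|\nabla f\|^2=-\int(f-f|_{\partial D})\Delta g^\varepsilon\lesssim\varepsilon .$$
In all cases, therefore, $|\Omega|\gtrsim\varepsilon$ and $\int W\gtrsim1$. By (2.3), $\|\varphi\|_\infty\lesssim\|\varphi\|_\varepsilon$.

*Step 2 (Newton step).* Let $\mathcal E=\mathcal E_\varepsilon(u,g)$ be small. Then $|g/\varepsilon-t^\varepsilon|\lesssim\mathcal E$ and $w=W(1+O(\mathcal E))$. The step is well defined by the Lax–Milgram theorem, and
$$u^+-u^\varepsilon=-w(g^+-g^\varepsilon)+O(\mathcal EW|g-g^\varepsilon|).$$
Testing (2.1) with $g^+-g^\varepsilon$ gives $\|g^+-g^\varepsilon\|_\varepsilon\lesssim\varepsilon\mathcal E^2$. It follows that $|u^+-u^\varepsilon|\lesssim|\theta'(t^\varepsilon)|\mathcal E^2$, and so $\mathcal E_\varepsilon(u^+,g^+)\lesssim\mathcal E^2$.

*Step 3 (change of parameter).* By the implicit function theorem, $\dot g=dg^\varepsilon/d\varepsilon$ exists and satisfies $\|\dot g\|_\varepsilon^2=\int Wt^\varepsilon\dot g$. Since $t^2\theta'(t)$ is bounded, $\|\dot g\|_\varepsilon\lesssim\varepsilon^{-1/2}$.

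Let $b=a(1-c_*\sqrt a)$ with $c_*$ small. For $\varepsilon\in[b,a]$, Step 1 gives $|t^\varepsilon-t^b|\lesssim c_*(1+|t^b|)$. The weights are thus uniformly comparable on $[b,a]$, and
$$\mathcal E_b\le C(\mathcal E_a+c_*)$$
with $C$ independent of $c_*$.

We start from the exact solution at $\varepsilon_0=1/2$ and take $\varepsilon_{j+1}=\varepsilon_j(1-c_*\sqrt{\varepsilon_j})$. For small $c_*$, each stage starts in the region of quadratic convergence. It reaches $\mathcal E_{\varepsilon_j}\le c_*\varepsilon_j$, and hence an $\varepsilon_j$-accurate point, in $O(\ln\ln(3/\varepsilon_j))$ steps. Conditions (R1) and (R2) hold, and $j\lesssim\varepsilon_j^{-1/2}$. □

The worst-case exponent for $T^\varepsilon_{(2b)}$ therefore lies in $[1/12,1/2]$. Its exact value remains open.

## APPENDIX A. A DECAY ESTIMATE

The proof below is a local energy argument; see [5] for related arguments for equations of higher order. Let either $q\equiv1$ and $h=0$, or
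$$q=F^{-1}\sum_{z\in h\mathbb Z^N}\mathbf 1_{B_\rho(z)},\qquad\rho=hF^{1/N}\le h/2.$$

**Lemma A.1.** *There is $K=K(N)$ with the following property. Let $L>0$, $L\ge h$ and $B=B_{KL}(x)$. If $v\in H^4_{loc}(B)$ is bounded, $f\in L^1(B)$ and*
$$v\Delta^2v\le-L^{-4}qv^2+|f||v|\quad\text{a.e. in }B,$$
*then*
$$|v(x)|\le\frac14\sup_B|v|+KL^{4-N}\int_B|f|.$$

*Proof.* By scaling, assume $L=1$. Let $K\ge10$ and $\Gamma=\sup_B|v|$. The constants below do not depend on $K$. Take $\xi\in C_c^\infty(B)$ with $0\le\xi\le1$, $\xi=1$ on $B_{K/2}(x)$ and $|D^k\xi|\lesssim K^{-k}$. We have the identity
$$|\Delta(\xi^2v)|^2-\Delta v\,\Delta(\xi^4v)=(2\nabla\xi^2\cdot\nabla v+v\Delta\xi^2)^2-2|\nabla\xi^2|^2v\Delta v.$$
Set $E_0=K^{-2}\|v\|_{L^2(B)}$, $E_1=K^{-1}\|\xi\nabla v\|$ and $E_2=\|\Delta(\xi^2v)\|$. Then $\|\xi^2\Delta v\|\lesssim E_0+E_1+E_2$, and integration by parts gives $E_1^2\lesssim E_0E_2+E_0^2$. The integral of the right-hand side of the identity is thus $O(E_0E_2+E_0^2)$. Consequently,
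$$\frac12E_2^2+\int\xi^4qv^2\le CK^{N-4}\Gamma^2+\Gamma\int_B|f|.\tag{A.1}$$

On $B'=B_5(x)$ there is an affine function $v_0$ with $\|v-v_0\|_{L^\infty(B')}\lesssim\|D^2v\|_{L^2(B')}\le E_2$. We have $\int_{B'}q\lesssim1$, and we claim that
$$\sup_{B'}v_0^2\lesssim\int_{B'}qv_0^2 .$$
This is clear for $q=1$. In the other case, let $z_0$ be a lattice point nearest to $x$, and let $k=\lfloor1/h\rfloor$. The balls about the points $z\in z_0+h\{-k,\dots,k\}^N$ lie in $B'$. Jensen's inequality gives
$$\int_{B'}qv_0^2\gtrsim h^N\sum_zv_0(z)^2\gtrsim v_0(z_0)^2+|\nabla v_0|^2,$$
which proves the claim.

With (A.1) we obtain
$$v(x)^2\le C_0\Big(K^{N-4}\Gamma^2+\Gamma\int_B|f|\Big).$$
Since $N\le3$, we may choose $K\ge2C_0$ with $C_0K^{N-4}\le1/16$. □

## APPENDIX B. CUTTING OFF NEAR A ZERO

**Lemma B.1.** *Let $g\in H^2(D)$ vanish at $x_*\in D$. There are smooth functions $\xi_j$ with values in $[0,1]$, equal to $0$ near $x_*$ and to $1$ outside $B_{e^{-j}}(x_*)$, such that $\xi_jg\to g$ in $H^2(D)$.*

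*Proof.* We take $x_*=0$ and work in a small ball. Let $\varpi(x)=(|x|\ln(1/|x|))^{-1}$. Hardy's inequality, in its logarithmic form if $N=2$, gives $\varpi\nabla g\in L^2$. We have
$$\frac{|g(x)|}{|x|}\le\int_0^1|\nabla g(sx)|\,ds,\qquad\varpi(x)\le s(1+|\ln s|)\varpi(sx).$$
Hence Minkowski's inequality yields
$$\big\|\varpi g/|x|\big\|\le\|\varpi\nabla g\|\int_0^1s^{1-N/2}(1+|\ln s|)\,ds<\infty.$$
Set $\xi_j=\Xi(j^{-1}\ln(1/|x|))$, where $\Xi:\mathbb R\to[0,1]$ is smooth, equals $1$ on $(-\infty,1]$ and vanishes on $[2,\infty)$. Then $|\nabla\xi_j|\lesssim\varpi$ and $|D^2\xi_j|\lesssim\varpi/|x|$. The result follows by dominated convergence. □

## REFERENCES

[1] X. Allamigeon, P. Benchimol, S. Gaubert, and M. Joswig. Log-barrier interior point methods are not strongly polynomial. *SIAM J. Appl. Algebra Geom.*, 2:140–178, 2018.

[2] S. Amstutz. A semismooth Newton method for topology optimization. *Nonlinear Anal.*, 73:1585–1595, 2010.

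[3] S. Amstutz and A. Laurain. A semismooth Newton method for a class of semilinear optimal control problems with box and volume constraints. Preprint hal-00636063v2, 2012.

[4] F. Bach. Self-concordant analysis for logistic regression. *Electron. J. Stat.*, 4:384–414, 2010.

[5] F. Bernis. Compactness of the support for some nonlinear elliptic problems of arbitrary order in dimension $N$. *Comm. Partial Differential Equations*, 9:271–312, 1984.

[6] D. Cioranescu and F. Murat. Un terme étrange venu d'ailleurs. In *Nonlinear partial differential equations and their applications, Collège de France Seminar, Vol. II*. Pitman, 1982.

[7] F. Gazzola, H.-C. Grunau, and G. Sweers. *Polyharmonic boundary value problems*, volume 1991 of *Lecture Notes in Mathematics*. Springer, 2010.

[8] M. Hintermüller, K. Ito, and K. Kunisch. The primal-dual active set strategy as a semismooth Newton method. *SIAM J. Optim.*, 13:865–888, 2002.

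[9] M. Hintermüller and K. Kunisch. Path-following methods for a class of constrained minimization problems in function space. *SIAM J. Optim.*, 17:159–187, 2006.

[10] I. P. A. Papadopoulos and M. Hintermüller. Mesh-dependent iteration count growth in primal-dual active set strategies. arXiv:2607.26622, 2026.

[11] A. Schiela and M. Weiser. Superlinear convergence of the control reduced interior point method for PDE constrained optimization. *Comput. Optim. Appl.*, 39:369–393, 2008.

[12] E. M. Stein. *Singular integrals and differentiability properties of functions*. Princeton University Press, 1970.

[13] M. J. Todd and Y. Ye. A lower bound on the number of iterations of long-step primal-dual linear programming algorithms. *Ann. Oper. Res.*, 62:233–252, 1996.

[14] M. Ulbrich and S. Ulbrich. Primal-dual interior-point methods for PDE-constrained optimization. *Math. Program.*, 117:435–485, 2009.

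[15] D. Wachsmuth. A globalized inexact semismooth Newton method for strongly convex optimal control problems. arXiv:2503.21612, 2025.

[16] M. Weiser, T. Gänzler, and A. Schiela. A control reduced primal interior point method for a class of control constrained optimal control problems. *Comput. Optim. Appl.*, 41:127–145, 2008.
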